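\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\DD}{\mathfrak D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[High-frequency limits of needlet $U$-statistics]{High-frequency limits of needlet $U$-statistics: a normality criterion and sharp rates over Besov balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Poisson based needlet $U$-statistics of degree $n\ge2$ considered by Bourguin and Durastanti on a compact homogeneous manifold of dimension $d$. The density is bounded above and away from zero, and the frame satisfies two mild conditions. We find a necessary and sufficient condition for asymptotic normality in the high-frequency limit, with no restriction on intensity or regularity, and we bound the error in total variation and in Wasserstein distance. Over a ball of $\mathcal B^s_{r,q}$ our bound has three phases. When $s>d/r$ and the correction due to large coefficients dominates, the bound is attained in the first two phases for every such frame. In the third it is attained for odd $n$ on the torus, where the central limit theorem can fail. Under hypotheses implicit in the earlier proof, we also obtain its two rates in total variation, extend the second one to sparse samples, and improve it for odd $n$.
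\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and earlier work}
A square-integrable $U$-statistic of a Poisson measure is a finite sum of multiple integrals \cite{RS}, so its fluctuations can be studied by the Stein--Malliavin method \cite{PSTU}. This was done for linear needlet statistics on the sphere in \cite{DMP}, and for quadratic ones in \cite{BDMP}. Bourguin and Durastanti \cite{BD} considered every degree $n$, on compact manifolds, with a density $f$ in a Besov space $\mathcal B^s_{r,q}$.

Let $R$ be the expected number of points, $B$ the scale parameter and $j$ the resolution level, and put $\rho=RB^{-j(2s+d)}$. The main theorem of \cite{BD} states that the Wasserstein distance to the normal law is
\[
O(R^{-1/2}B^{js})\ \text{ if }\rho\to\infty,\qquad O(B^{-jd/2})\ \text{ if }\rho=O(1)\text{ and }RB^{-jd}\to\infty .
\]
Its proof takes $f$ bounded above and away from zero. It applies the Besov estimate to power sums of needlet coefficients with exponents up to $4n-4$, and it also uses that estimate as a lower bound. Membership of $\mathcal B^s_{r,q}$ does not provide this information, and Section \ref{sec:comp} shows that both rates can fail without it. In this paper we determine when the statistic is asymptotically normal, and how the error depends on $s$ and $r$.

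Several related results are known. Fourth moment theorems hold on a single Poisson chaos \cite{DP,Zh}. Optimal rates are available in total variation on a Wiener chaos \cite{NP}, and in Wasserstein distance for some Poisson functionals \cite{AP}. Geometric $U$-statistics and stabilizing functionals are treated in \cite{LRP,TY}, and in total variation in \cite{CX}. See also \cite{RLTV} for quadratic estimators and \cite{CM} for needlet polyspectra of Gaussian fields. To our knowledge, none of these works yields the criterion or the rates below. Our kernels change sign and several chaoses contribute. Moreover, because needlets are linearly dependent, a whole chaos can cancel.

We use the method of cumulants \cite{SS,LPST,ST}, together with a localized integration by parts in the spirit of \cite{BCP}. The idea of controlling the Malliavin variance through the characteristic function of a random directional derivative is taken from Herry, Malicet and Poly \cite{HMP}. The main new ingredients are a variance bound that survives cancellation, a diagram estimate that retains the true size of the first chaos, and the construction of extremal densities.

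\subsection{Framework and main results}
Let $\M$ be a compact homogeneous manifold of dimension $d$ and volume one. Let $\{\psi_{j,k}:1\le k\le K_j\}$ be the needlets of level $j$. We always assume conditions (F1) and (F2) of Subsection \ref{sub:needlets}. The first asks for a slightly oversampled cubature, and the second is automatic when $d\ge2$.

Fix $n\ge2$ and $0<f_-<1<f_+$, and let $\cD$ be the set of probability densities with $f_-\le f\le f_+$. Let $N_t$ be a Poisson measure with control $Rf(x)dx$, where $R=R_t>0$ and $f\in\cD$. Set
\[
U_j=\sum_{(x_1,\dots,x_n)\in N^n_{t,\ne}}\ \sum_{k=1}^{K_j}\psi_{j,k}(x_1)\cdots\psi_{j,k}(x_n),\qquad \widetilde U_j=\frac{U_j-\E U_j}{\sqrt{\Var U_j}} .
\]
Let $Z\sim\mathcal N(0,1)$. The symbol $\DD_j(f)$ stands for either $d_{TV}(\widetilde U_j,Z)$ or $d_W(\widetilde U_j,Z)$, and each statement about it holds for both. With $\beta_{j,k}=\int\psi_{j,k}f\,dx$, put
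\[
K=B^{jd},\quad \tau=\frac RK,\quad a_k=\sqrt R\,\beta_{j,k},\quad w_k=1+|a_k|,
\]
\[
\sigma^2=R^{-n}\Var U_j,\qquad \delta=\frac{\max_kw_k^{n-2}+\tau^{-n/2}}{\sigma}.
\]
Thus $\tau$ is the order of the number of points per pixel, and $a_k$ is a signal-to-noise ratio.

The level $j$ is always assumed to exceed a fixed constant. This constant, and those in $\lesssim$ and $\asymp$, depend only on $\M$, the frame, $n$, $f_\pm$, the Besov ball and the constants in the hypotheses. Limits are taken along sequences $j\to\infty$, on which both $R$ and $f$ may vary. A rate is called \emph{exact} if the reverse inequality holds, up to a constant, for large $j$ along the sequence.

\subsubsection{Main results: arbitrary densities}

\begin{theorem}\label{thm:crit}
For every $f\in\cD$ and $R>0$,
\[
\sigma^2\asymp\Big\|\sum_ka_k^{n-1}\psi_{j,k}\Big\|_{L^2(\M)}^2+\sum_kw_k^{2n-4}\qquad\text{and}\qquad \DD_j(f)\lesssim\delta .
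\]
Along any sequence, the following are equivalent: \textup{(a)} $\delta\to0$; \textup{(b)} $\widetilde U_j\to Z$ in law; \textup{(c)} $\widetilde U_j\to Z$ in total variation; \textup{(d)} $\E\widetilde U_j^4\to3$.
\end{theorem}

\subsubsection{Main results: Besov densities}
Fix $s>0$, $r,q\in[1,\infty]$ and $C_0>0$. Let $\cF$ be the set of $f\in\cD$ with $\|f-1\|_{\mathcal B^s_{r,q}}\le C_0$. We first return to the two regimes of \cite{BD}.

\begin{theorem}\label{thm:regimes}
Let $f\in\cF$ and $r\ge3n-4$.
\begin{enumerate}
\item[(i)] If $\rho\ge1$ and $\sigma^2\gtrsim K\rho^{n-1}$, then $\DD_j(f)\lesssim R^{-1/2}B^{js}$. Suppose that $n$ is even and $\sum_k\beta_{j,k}^2\gtrsim B^{-2js}$. Then the condition on $\sigma$ holds, and the rate is exact whenever $\rho\to\infty$ and $s>d/r$.
\item[(ii)] If $\rho\lesssim1$, then
\[
\DD_j(f)\lesssim B^{-jd/2}+\big(R^nB^{-jd(n-1)}\big)^{-1/2},
\]
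and $\widetilde U_j\to Z$ in law if and only if $R^nB^{-jd(n-1)}\to\infty$. In that case the rate is exact if $n$ is even, $s>d/r$, $\rho\to0$, and $\tau$ tends to $0$ or to $\infty$.
\item[(iii)] If $n$ is odd, $r\ge4n-6$, $\rho\lesssim1$ and $\tau\ge1$, then
\[
\DD_j(f)\lesssim B^{-jd}+R^{-1/2}+\rho^{1/2}B^{-jd/2}.
\]
\end{enumerate}
\end{theorem}

The condition on $\sigma$ in (i) is the variance bound asserted in \cite[Lemma 5.1]{BD}. Part (ii) replaces the assumption $RB^{-jd}\to\infty$ by a weaker one that is also necessary. The bound in (iii) is $o(B^{-jd/2})$ when $\rho\to0$ and $\tau\to\infty$.

The next result needs no assumption on $r$ or on the variance. Put $M=K^{1/r}\rho^{1/2}$, which bounds the $|a_k|$ on $\cF$ up to a constant, and
\[
\Theta=\begin{cases}
\rho^{\frac{r(n-2)}{2(r-2n+2)}}&\text{if }M^{2n-2}\le K,\ r>3n-4\quad\text{(phase I)},\\
M^{3n-4}/K&\text{if }M^{2n-2}\le K,\ r\le3n-4\quad\text{(phase II)},\\
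M^{n-2}&\text{if }M^{2n-2}>K\quad\text{(phase III)}.
\end{cases}
\]
For $r=\infty$ the first exponent is $(n-2)/2$. By the \emph{standard torus frame} we mean the needlets on $\R^d/\mathbb Z^d$ built on the regular grid with $\lceil nB^{j+2}\rceil$ nodes per side and equal weights.

\begin{theorem}\label{thm:balls}
For every $R>0$,
\begin{equation}\label{eq:ball}
\sup_{f\in\cF}\DD_j(f)\lesssim\min\big\{1,\ K^{-1/2}(1+\Theta+\tau^{-n/2})\big\}.
\end{equation}
Suppose that $s>d/r$ and $\Theta\to\infty$. Then this rate is exact
\begin{enumerate}
\item[(a)] in phases I and II, for every $\M$, every frame and either parity of $n$;
\item[(b)] in phase III, for odd $n$ and the standard torus frame.
\end{enumerate}
In particular, for odd $n$, $s>d/r$ and the standard torus frame, $\sup_{\cF}\DD_j\to0$ if and only if $K\tau^n\to\infty$ and $M^{2n-4}=o(K)$.
\end{theorem}

\subsection{An application to thresholding}
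The statistic $R^{-n}U_j$ is an unbiased estimator of $\sum_k\beta_{j,k}^n$, the quantity on which global thresholding is based \cite{Du}. Consider the usual critical level, where $R=B^{j(2s+d)}$. Theorem \ref{thm:balls} bounds the error of the Gaussian approximation, uniformly on $\cF$, by a constant times
\[
\begin{cases}
K^{-1/2}&\text{if }r\ge3n-4,\\
K^{(3n-4)/r-3/2}&\text{if }2n-2\le r<3n-4,\\
K^{(n-2)/r-1/2}&\text{if }r<2n-2 .
\end{cases}
\]
The approximation is therefore valid when $r>2n-4$. For odd $n$, $s>d/r$ and the standard torus frame, it fails to hold uniformly when $r\le2n-4$, however large $s$ is.

\subsection{Plan of the paper}
Section \ref{sec:prel} fixes notation and recalls the results we quote. Section \ref{sec:proofs} states a more precise approximation theorem and derives the main results from it. Section \ref{sec:comp} compares them with \cite{BD} and lists what remains open. The auxiliary estimates are proved in Section \ref{sec:aux}.

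\section{Preliminaries}\label{sec:prel}

\subsection{Poisson $U$-statistics and their cumulants}
Put $\phi_k=K^{-1/2}\psi_{j,k}$ and $\nu=Kf\,dx$, so that $N_t$ has control $\tau\nu$. Unmarked norms and inner products are those of $L^2(\nu^p)$. The chaos expansion of \cite[Lemma 3.5]{RS} reads
\[
V:=R^{-n/2}(U_j-\E U_j)=\sum_{p=1}^n\binom np\tau^{-p/2}I_p(g_p),\qquad g_p=\sum_ka_k^{n-p}\phi_k^{\otimes p},
\]
with $0^0=1$. Hence $\sigma^2\asymp\sum_p\|g_p\|^2$. We write $F=V/\sigma=\widetilde U_j$.

A \emph{diagram} $\pi$ consists of $m$ rows, of lengths $p_1,\dots,p_m\in\{1,\dots,n\}$, and a partition of their $P=\sum p_i$ slots into $|\pi|$ blocks. Every block has at least two slots and meets each row at most once. The bipartite graph joining each row to the blocks that meet it must be connected. Consequently
\begin{equation}\label{eq:count}
P\ge2|\pi|,\qquad P-|\pi|\ge m-1 .
\end{equation}
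Attach a variable to each block, and let $x_{[i]}$ list the variables of row $i$. Since the kernels are bounded and $\nu$ is finite, \cite[Theorem 3.1]{LPST} gives the cumulants
\begin{equation}\label{eq:diagram}
\kappa_m(V)=\sum_\pi\prod_{i=1}^m\binom n{p_i}\,J(\pi),\qquad J(\pi)=\tau^{|\pi|-P/2}\int\prod_{i=1}^mg_{p_i}(x_{[i]})\,d\nu^{|\pi|}.
\end{equation}
The weights $\prod_i\binom n{p_i}$ in this sum add up to at most $(2nm)^{nm}$.

\subsection{Needlets on homogeneous manifolds}\label{sub:needlets}
The manifold $\M$ is connected and carries the normal metric, so its Laplacian $\Delta$ is the Casimir operator of \cite{GP}. The \emph{frequency} of an eigenfunction of $-\Delta$ is the square root of its eigenvalue. Let $\cH_\omega$ be spanned by the eigenfunctions of frequency at most $\omega$. By \cite[Theorem 6.1]{GP}, there is $c_0$ such that
\begin{equation}\label{eq:product}
\cH_\omega\cdot\cH_\omega\subset\cH_{c_0\omega}\qquad(\omega\ge0).
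\end{equation}
Put $D(x,y)=1+B^j\operatorname{dist}(x,y)$, so that $D(x,z)\le D(x,y)D(y,z)$. For $\theta\in C_c^\infty(0,\infty)$, let $\theta_j$ denote both the operator $\theta(B^{-j}\sqrt{-\Delta})$ and its kernel. For every $N$ one has \cite[Section 7]{GP}
\begin{equation}\label{eq:loc}
|\theta_j(x,y)|+B^{-j}|\nabla_x\theta_j(x,y)|\le C_{N,\theta}\,K\,D(x,y)^{-N}.
\end{equation}
The asymptotics of the spectral function \cite[Theorem 4.4]{Ho} give
\begin{equation}\label{eq:scaling}
K^{-1}\theta_j\big(\exp_x(B^{-j}y),\exp_x(B^{-j}z)\big)\to\check\theta(y-z):=\frac1{(2\pi)^d}\int_{\R^d}e^{\ii\zeta\cdot(y-z)}\theta(|\zeta|)\,d\zeta,
\end{equation}
uniformly in $x$ and locally uniformly in $y,z$.

Let $b\ge0$ be a smooth nonzero window supported in $[B^{-1},B]$. Let $\xi_k$ be $K_j\asymp K$ cubature nodes, at mutual distances $\gtrsim B^{-j}$, with weights $\lambda_k\asymp K^{-1}$. The needlets are $\psi_{j,k}=\sqrt{\lambda_k}\,b_j(\cdot,\xi_k)$. We assume:
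\begin{enumerate}
\item[(F1)] For some fixed $B'\in(B,B^2)$, the cubature is exact for products of two elements of $\cH_{B'B^j}$.
\item[(F2)] Viewing $b$ as a radial function on $\R^d$, one has $b*b>0$ on the support of $b$.
\end{enumerate}
Cubatures satisfying (F1) exist by \cite[Theorems 5.3 and 6.1]{GP}. Condition (F2) always holds for $d\ge2$, since every vector of length at most $2t$ is then a sum of two vectors of length $t$. For $d=1$ it holds if $b>0$ on $(B^{-1},B)$ and $B^2>3$. Some condition is needed there: if $n=3$ and $B^2\le2$, the standard torus frame on the circle gives $U_j\equiv0$.

Write $\Psi=\check b$. Then
\begin{equation}\label{eq:Psi}
\int_{\R^d}\Psi^p\,dy>0\qquad(p\ge2).
\end{equation}
Indeed, this integral is a positive multiple of $b^{*p}(0)$. That number is positive for $p=2$, and for $p=3$ by (F2), and positivity passes from $p$ to $p+2$.

Fix a smooth $\tilde b$, equal to one on the support of $b$, whose support lies in $(B^{-2},B')$ and in $\{b*b>0\}$. The kernel $\tilde b_j$ reproduces every $\phi_k$. With $e_k(x)=D(x,\xi_k)^{-d-1}$, we have
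\begin{equation}\label{eq:e}
\sum_ke_k(x)+\int e_l\,d\nu\lesssim1,\quad e_k(x)e_l(x)\le e_k(\xi_l),\quad |\phi_k|+B^{-j}|\nabla\phi_k|\lesssim e_k^4 .
\end{equation}
It follows that $|a_k|=\sqrt\tau\,|\int\phi_k\,d\nu|\lesssim\sqrt\tau$ and $|\langle\phi_k,\phi_l\rangle|\lesssim e_k(\xi_l)$. Schur's test and duality then give
\begin{equation}\label{eq:bessel}
\Big\|\sum_kc_k\phi_k^{\otimes p}\Big\|^2\lesssim\sum_kc_k^2,\qquad\sum_k\langle z,\phi_k\rangle^2\lesssim\|z\|^2 .
\end{equation}

\subsection{Besov spaces}
Let $E_i(f)$ be the distance in $L^r(\M)$ from $f$ to $\cH_{B^i}$. We use the norm
\[
\|f\|_{\mathcal B^s_{r,q}}=\|f\|_{L^r}+\|(B^{is}E_i(f))_{i\ge0}\|_{\ell^q},
\]
see \cite[Theorem 7.5]{GP}. For $s>d/r$ this space embeds in a H\"older space. Clearly $\|z\|_{\mathcal B^s_{r,q}}\lesssim B^{js}\|z\|_{L^r}$ for $z\in\cH_{B^{j+2}}$.

For $f\in\cF$, choose $f_0\in\cH_{B^{j-2}}$ with $\|f-f_0\|_{L^r}\lesssim B^{-js}$. Then $a_k=\sqrt\tau K\int(f-f_0)\phi_k\,dx$. By \eqref{eq:e} and H\"older's inequality,
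\begin{equation}\label{eq:besov}
\|(a_k)\|_{\ell^r}\lesssim M,\qquad\sum_k|a_k|^y\lesssim K\rho^{y/2}\quad(0<y\le r,\ y<\infty).
\end{equation}
Note also that $M\tau^{-1/2}=B^{-j(s-d/r)}$.

\section{Proofs of the main results}\label{sec:proofs}

We measure the local size of the first chaos by $\gamma_k=\sup_xe_k(x)|g_1(x)|$, and put
\[
u_k=w_k^{n-2}+\tau^{-n/2},\quad v_k=w_k^{n-2}+\gamma_k,\quad L_m=\sigma^{-m}\sum_kv_k^2u_k^{m-2},\quad S_y=\sum_kw_k^y .
\]
Thus $\delta=\max_ku_k/\sigma$, and $L_m$ plays the role of a Lyapunov ratio. The following statement underlies all three theorems.

\begin{theorem}\label{thm:edge}
For $f\in\cD$ and $R>0$, one has $\DD_j(f)\lesssim\min\{L_3,\ |\kappa_3(F)|+L_4\}$. If $\delta$ is below a fixed small constant, then
\begin{align*}
d_{TV}(F,Z)&=\tfrac1{12}|\kappa_3(F)|\,\E|Z^3-3Z|+O(L_4),\\
d_W(F,Z)&=\tfrac16|\kappa_3(F)|\,\E|Z^2-1|+O(L_4).
\end{align*}
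\end{theorem}

\begin{proof}
If $\delta$ is not small, then $L_3,L_4\gtrsim1$ by Lemma \ref{lem:L}, while $\DD_j\le2$. So let $\delta$ be small. Let $\varphi$ be the standard normal density, and put $p_0(x)=\varphi(x)\big(1+\kappa_3(F)(x^3-3x)/6\big)$.

Take $\chi$ from Proposition \ref{prop:smooth}. The measure $\E[\chi;F\in dx]$ has a rapidly decaying Fourier transform, and so has a density $p$. Let $\alpha=1/(4n)$. On $|t|\le\delta^{-\alpha}$, Lemma \ref{lem:cf} and Proposition \ref{prop:smooth} bound $\hat p-\hat p_0$ and its second derivative by $C(L_4e^{-t^2/4}+\delta^5)$. Elsewhere both are $O(|t|^{-N})$ for every $N$. Since $\delta^4\lesssim L_4$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\int(1+|x|)\,|p-p_0|\,dx\lesssim\|(1+x^2)(p-p_0)\|_{L^2(\R)}\lesssim L_4 .
\]
The remaining part of the law satisfies $\E[(1+|F|)(1-\chi)]\lesssim L_4$. Up to $O(L_4)$, both distances may therefore be computed with $p_0$ in place of the law of $F$. This gives the two expansions, because $\varphi(x)(x^3-3x)$ is the derivative of $\varphi(x)(1-x^2)$. Finally, $|\kappa_3(F)|\lesssim L_3$ by Proposition \ref{prop:cum}, and $L_4\le\delta L_3$.
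\end{proof}

By Lemma \ref{lem:L}, $L_3\to0$ implies $\delta\to0$, and hence $L_4=o(L_3)$. All the rates shown to be exact below and tending to zero therefore follow from this principle:
\begin{equation}\label{eq:principle}
\text{if }\varepsilon\to0,\ L_3\lesssim\varepsilon\text{ and }|\kappa_3(F)|\gtrsim\varepsilon,\text{ then }\DD_j(f)\asymp\varepsilon .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
The variance estimate is Proposition \ref{prop:var}, and $\DD_j\lesssim L_3\lesssim\delta$. So (a) implies (c), which implies (b). Also (a) implies (d), since $|\kappa_4(F)|\lesssim\delta^2$.

Suppose now that $\delta\gtrsim1$ along a subsequence. We show that $\kappa_4(F)\gtrsim1$ along a further subsequence, so that (d) fails. If $\delta$ is bounded, all moments of $F$ are bounded by Proposition \ref{prop:cum}(a), and then (b) fails as well.

\emph{Case $\tau\le1$.} Here $\delta\asymp(K\tau^n)^{-1/2}$, so $\tau\to0$. We have $\int|g_n|\,d\nu^n\lesssim K$ by \eqref{eq:e}, and $\|g_n\|^2\gtrsim K$ by Proposition \ref{prop:var}. H\"older's inequality gives $\int g_n^4\,d\nu^n\gtrsim K$. Proposition \ref{prop:cum}(b) then yields $\kappa_4(F)\gtrsim\delta^2$. If $\delta\to\infty$, then (b) fails too, because
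\[
\E|F|\le2\sigma^{-1}\tau^{n/2}\int|g_n|\,d\nu^n\lesssim\delta^{-1}\to0 .
\]

\emph{Case $\tau\ge1$.} Here $\delta\asymp1$, so $W=\max_kw_k$ satisfies $W^{n-2}\asymp\sigma\gtrsim K^{1/2}$. Hence $n\ge3$, $W\to\infty$ and $\tau\gtrsim W^2\to\infty$. Consider the diagrams with four rows.

If all rows have length one, then $J(\pi)=\tau^{-1}\int g_1^4\,d\nu\lesssim\tau^{-1}\sigma^4$, since $\|g_1\|_\infty\lesssim\|g_1\|$ by \eqref{eq:repro}. Otherwise apply Lemma \ref{lem:diagram}, choosing all the rows of length one. A diagram with a block of size at least three is $O(\tau^{-1/2}\sum v_k^4)=o(\sigma^4)$. A diagram with a row of length at least three is $O(W^{n-3}\sum v_k^3)=o(\sigma^4)$.

The remaining diagrams are cycles and paths. Their values are $\tr\cA^4$ and $\|\cA g_1\|^2$, where $\cA$ is the operator on $L^2(\nu)$ with kernel $g_2$. Both are nonnegative. By Proposition \ref{prop:var}, $\tr\cA^4\ge\|\cA\|_{\rm op}^4\gtrsim W^{4n-8}\asymp\sigma^4$. Thus $\kappa_4(F)\gtrsim1$.
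\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regimes}]
By \eqref{eq:besov}, $S_y\lesssim K(1+\rho^{y/2})$ for $y\le r$.

(i) Here $\tau\ge\rho\ge1$, and \eqref{eq:L3} gives
\[
L_3\lesssim\sigma^{-3}S_{3n-4}\lesssim(K\rho)^{-1/2}=R^{-1/2}B^{js}.
\]
Let $n$ be even and $\sum\beta_{j,k}^2\gtrsim B^{-2js}$, that is, $\sum a_k^2\gtrsim K\rho$. By H\"older's inequality and \eqref{eq:besov}, $\sum a_k^n\asymp K\rho^{n/2}$. On the other hand, since $r\ge2$,
\[
\sum_ka_k^n=\sqrt R\int(f-f_0)\sum_ka_k^{n-1}\psi_{j,k}\,dx\lesssim(K\rho)^{1/2}\|g_1\| .
\]
Together with $\sigma^2\lesssim S_{2n-2}$, this shows that $\|g_1\|^2\asymp\sigma^2\asymp K\rho^{n-1}$.

Let $T=\sum a_k^{n-2}\langle g_1,\phi_k\rangle^2$. Since $n$ is even, the Cauchy--Schwarz inequality gives
\[
\|g_1\|^4=\Big(\sum_ka_k^{n-1}\langle g_1,\phi_k\rangle\Big)^2\le T\sum_ka_k^n ,
\]
so $T\gtrsim K\rho^{(3n-4)/2}$. By \eqref{eq:rearr}, the error term in Proposition \ref{prop:cum}(c) is $O(S_{3n-5}+(1+M)\tau^{-1/2}S_{3n-4})$. This is $o(T)$ when $\rho\to\infty$ and $s>d/r$. Hence $\kappa_3(F)\gtrsim(K\rho)^{-1/2}$, and \eqref{eq:principle} applies.

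(ii) We have $K\lesssim\sigma^2\lesssim S_{2n-2}\lesssim K$. If $\tau\ge1$, then $L_3\lesssim K^{-1/2}$ by \eqref{eq:L3}. If $\tau\le1$, then $L_3\asymp\delta\asymp(K\tau^n)^{-1/2}$. Since $K\tau^n=R^nB^{-jd(n-1)}$, this proves the bound and, by Theorem \ref{thm:crit}, the equivalence.

Let $n$ be even. If $\rho\to0$ and $\tau\to\infty$, then $\kappa_3(V)\gtrsim K$ by Proposition \ref{prop:cum}(d) and \eqref{eq:besov}. If $\tau\to0$, note that
\[
\int g_n^3\,d\nu^n=\sum_{k,l,i}\Big(\int\phi_k\phi_l\phi_i\,d\nu\Big)^n\ge\sum_k\Big(\int\phi_k^3\,d\nu\Big)^n\gtrsim K .
\]
The last step uses the equicontinuity of $\cF$ and \eqref{eq:loc}--\eqref{eq:Psi}. Proposition \ref{prop:cum}(b) now gives $\kappa_3(V)\gtrsim K\tau^{-n/2}$. In both cases \eqref{eq:principle} applies.

(iii) Proposition \ref{prop:cum}(d) and \eqref{eq:besov} give $|\kappa_3(F)|\lesssim K^{-1/2}(\tau^{-1/2}+\rho^{1/2})$. By \eqref{eq:L3}, $L_4\lesssim K^{-2}S_{4n-6}\lesssim K^{-1}$. Apply Theorem \ref{thm:edge}.
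\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balls}]
\emph{Upper bound.} For $\tau\le1$, use Lemma \ref{lem:L}(b). For $\tau\ge1$, the estimates \eqref{eq:L3} and $\sigma^2\gtrsim K$ give, for every $A\ge2$,
\[
L_3\lesssim K^{-1/2}\Big(A^{n-2}+K^{-1}\sum_{|a_k|>A/2}|a_k|^{3n-4}\Big).
\]
In phase III, and whenever $r=\infty$, take $A=2+CM$, which makes the sum empty. In phase II take $A=2$; the sum is $O(M^{3n-4})$ by \eqref{eq:besov}. In phase I with $r<\infty$, take $A=2+A_*$, where
\[
A_*=\rho^{r/(2(r-2n+2))},\qquad A_*^{r-2n+2}=M^r/K .
\]
The sum is then $O(A^{3n-4-r}M^r)=O(KA^{n-2})$. This proves \eqref{eq:ball}. In phase I we have $A_*\le M$, where $A_*=M$ if $r=\infty$. Hence $\Theta\le M^{n-2}$ in every phase.

\emph{Perturbations of the uniform density.} From now on $s>d/r$ and $\Theta\to\infty$. Then $n\ge3$, $M\to\infty$ and $M=o(\sqrt\tau)$. Write $\langle\cdot,\cdot\rangle_0$ for the inner product of $L^2(K\,dx)$, and set
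\begin{equation}\label{eq:T0}
z_k=\langle z,\phi_k\rangle_0,\qquad T_0(z)=\sum_kz_k^{n-2}\Big\langle\sum_lz_l^{n-1}\phi_l,\ \phi_k\Big\rangle_0^2 .
\end{equation}
Given a nonempty set $I$ of indices, call a real function $z$ \emph{adapted to $I$} if its frequencies lie in $[B^{j-2},B^{j+2}]$ and $|z|\lesssim\sum_{i\in I}e_i$. Then
\[
\max_k|z_k|\lesssim1,\qquad\sum_k|z_k|\lesssim|I|,\qquad\|z\|_{L^r}\lesssim(|I|/K)^{1/r}.
\]
Let $A\ge1$ be such that $A|I|^{1/r}/M$ is below a small constant, and put $f=1+A\tau^{-1/2}z$. Then $\|f-1\|_\infty\to0$ and $\|f-1\|_{\mathcal B^s_{r,q}}\lesssim A|I|^{1/r}/M$, so $f\in\cF$ for large $j$. Moreover $a_k=Az_k$, and $S_y\lesssim K+|I|A^y$ for $y\ge1$.

By \eqref{eq:bessel}, replacing $\nu$ by $K\,dx$ changes $T$ by $O(\|f-1\|_\infty A^{n-2}\|g_1\|^2)$. Since $\sum\gamma_k^2\lesssim\|g_1\|^2$ and $A=o(\sqrt\tau)$, Proposition \ref{prop:cum}(c) becomes
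\begin{equation}\label{eq:pert}
\kappa_3(V)=3n^3(n-1)A^{3n-4}T_0(z)+O\Big(\sum_kv_kw_k^{2n-4}\Big)+o(A^{n-2}\|g_1\|^2).
\end{equation}

\emph{Proof of \textup{(a)}.} Let $c>0$ be a small constant. In phase II take $A=cM$ and $|I|=1$. In phase I take $A=cA_*$ and $|I|=\lceil KA_*^{2-2n}\rceil$, noting that $KA_*^{2-2n}\ge1$. In both cases
\[
A\to\infty,\qquad A|I|^{1/r}\le2cM,\qquad|I|A^{2n-2}\lesssim K,\qquad|I|A^{3n-4}\asymp K\Theta .
\]
Lemma \ref{lem:test} provides $z$ adapted to $I$ with $|T_0(z)|\gtrsim|I|$. We have $\|g_1\|^2\lesssim|I|A^{2n-2}$ and $\sigma^2\asymp K$. By \eqref{eq:rearr}, $\sum v_kw_k^{2n-4}\lesssim S_{3n-5}=o(K\Theta)$. So \eqref{eq:pert} gives $|\kappa_3(F)|\gtrsim K^{-1/2}\Theta$. This quantity tends to zero, because $\Theta\le M^{n-2}\le K^{(n-2)/(2n-2)}$. Apply \eqref{eq:principle}.

\emph{Proof of \textup{(b)}.} Label the origin as the node $\xi_1$, and take $I=\{1\}$ and $A=cM$. Choose $\zeta_0\in\R^d$ with $b(|\zeta_0|)>0$ and $2|\zeta_0|>\sup\operatorname{supp}b$. Let $G$ be a Schwartz function whose Fourier transform is a nonzero, even, nonnegative bump supported very near $\pm\zeta_0$. Put $z^0(x)=\sum_{l\in\mathbb Z^d}G(B^j(x+l))$. This function is adapted to $I$, and $z^0_1\gtrsim1$ by Poisson summation.

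The weights are equal and the cubature is exact on $\cH_{nB^{j+2}}$. Hence $\sum_k(z_k^0)^{n-1}\phi_k$ is a multiple of $b_j[(b_jz^0)^{n-1}]$. Since $n-1$ is even, the Fourier spectrum of $(b_jz^0)^{n-1}$, divided by $B^j$, lies near even multiples of $\zeta_0$. The window vanishes there, so
\begin{equation}\label{eq:cancel}
\sum_k(z_k^0)^{n-1}\phi_k=0 .
\end{equation}
Passing to subsequences, we distinguish two cases.

Suppose first that $M^{n-2}\gtrsim K^{1/2}$, and take $z=z^0$. Then $g_1=0$, $\sigma^2\lesssim K+M^{2n-4}$ and $\max w_k\gtrsim M$. So $\delta\gtrsim1$, and $\DD_j(f)$ stays away from zero by Theorem \ref{thm:crit}.

Suppose next that $M^{n-2}=o(K^{1/2})$. Let $\cA_0$ be the operator on $L^2(K\,dx)$ with kernel $\sum_k(z_k^0)^{n-2}\phi_k^{\otimes2}$. Its norm is $\asymp1$, by \eqref{eq:bessel} and by Proposition \ref{prop:var} applied to a density $1+\epsilon z^0$. Take a unit eigenvector $z^1$ with eigenvalue $\vartheta$, where $|\vartheta|\asymp1$. The identity $z^1=\vartheta^{-1}\sum_k(z^0_k)^{n-2}z^1_k\phi_k$ and \eqref{eq:e} show that $z^1$ is adapted to $I$.

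Put $z=z^0+\eta z^1$, where $\eta=c'K^{1/2}M^{1-n}\le c'$ and $c'$ is a small constant. By \eqref{eq:cancel} and \eqref{eq:bessel},
\[
\sum_kz_k^{n-1}\phi_k=(n-1)\eta\vartheta z^1+O(\eta^2)\ \text{ in }L^2(K\,dx),\qquad T_0(z)=(n-1)^2\eta^2\vartheta^3+O(\eta^3).
\]
Thus $\|g_1\|^2\lesssim K$, $\sigma^2\asymp K$ and $A^{3n-4}|T_0(z)|\asymp KM^{n-2}$. Also
\[
\sum_kv_kw_k^{2n-4}\lesssim\sigma S_{4n-8}^{1/2}\lesssim K+K^{1/2}M^{2n-4}=o(KM^{n-2}).
\]
So \eqref{eq:pert} gives $|\kappa_3(F)|\gtrsim K^{-1/2}M^{n-2}$, and \eqref{eq:principle} applies.

For the last assertion, sufficiency follows from \eqref{eq:ball} and $\Theta\le M^{n-2}$. Necessity follows from (b), and from Theorem \ref{thm:crit} with Lemma \ref{lem:L}(b).
\end{proof}

\section{Interpretation and comparison with earlier results}\label{sec:comp}

Theorem \ref{thm:crit} identifies exactly two obstructions to normality. The first is that too few pixels contain $n$ points; their expected number is of order $K\tau^n$ when $\tau\le1$. This is the analogue of the threshold for geometric $U$-statistics in \cite{LRP}. The second is that one large coefficient gives the second chaos an eigenvalue comparable to the standard deviation. It cannot occur for $n=2$.

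The extremal densities explain the three phases. In phase I they have many bumps of moderate height, and in phase II a single bump of maximal height. In phase III they have a single bump whose first chaos is partly or wholly cancelled.

Two examples show that the rates of \cite{BD} need hypotheses beyond $f\in\mathcal B^s_{r,q}$.

First, let $f=1$, let $n$ be even, and let $\rho\to\infty$. All the $a_k$ vanish. Proposition \ref{prop:cum}(d) and \eqref{eq:principle} give $\DD_j(f)\asymp B^{-jd/2}$, which is much larger than $R^{-1/2}B^{js}=\rho^{-1/2}B^{-jd/2}$.

Second, take the standard torus frame with $n=3$, $r=2$, $q=\infty$, $s>d/2$ and $\rho=1$, so that $M^2=K$. Let $f_j=1+cM\tau^{-1/2}z^0$ be the densities constructed above, and put $f=1+\sum(f_j-1)$, summed over the large multiples $j$ of $5$. For small $c$, this single density belongs to $\cF$. At those levels it has the same needlet coefficients as $f_j$, so $\delta\gtrsim1$ there. By Theorem \ref{thm:crit}, $\widetilde U_j$ is not asymptotically normal, although $\rho$ is bounded and $RB^{-jd}\to\infty$.

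The same construction with $M^{2n-4}/K\to\infty$ makes the second chaos dominate all the others. The alternative of \cite[Proposition 5.2]{BD}, between the first chaos, the last one and all of them, therefore does not extend to the actual chaos variances of arbitrary Besov densities.

Some questions remain open. In phase III we prove that \eqref{eq:ball} is exact only for odd $n$ and the standard torus frame. Elsewhere in that phase Theorem \ref{thm:crit} still decides normality, but for $n\ge3$ we do not know the worst-case rate. We prove no lower bound matching Theorem \ref{thm:regimes}(iii), and we do not treat samples of fixed size.

\section{Auxiliary results}\label{sec:aux}

\subsection{The variance}
Put $\gamma_{k,p}=\sup_xe_k(x)|g_p(x,\dots,x)|$, so that $\gamma_{k,1}=\gamma_k$. Call $k$ \emph{dominant} if $|a_l|e_k(\xi_l)\le|a_k|$ for all $l$. The first chaos may cancel, but the next lemma shows that the second and the last cannot.

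\begin{lemma}\label{lem:local}
One has $\gamma_{k,n}\gtrsim1$ for every $k$, and $\gamma_{k,2}\gtrsim|a_k|^{n-2}$ for every dominant $k$.
\end{lemma}

\begin{proof}
Suppose that one of the claims fails along a sequence $j\to\infty$, with $f$, $R$ and $k$ varying. Use the coordinates $y\mapsto\exp_{\xi_k}(B^{-j}y)$. Along a subsequence, the nodes converge to a separated set $\{y_l\}\subset\R^d$ containing $y_0=0$, and $K\lambda_l\to\omega_l\asymp1$. By \eqref{eq:scaling}, $\phi_l\to\omega_l^{1/2}\Psi(\cdot-y_l)$. By \eqref{eq:loc}, we may pass to the limit in sums with polynomially bounded coefficients. Fix a Schwartz function $\chi\ge0$ with $\chi(0)>0$ whose Fourier transform is supported in a small enough ball around the origin.

If $\gamma_{k,n}\to0$, then $\Psi^n*\mathsf m=0$, where $\mathsf m=\sum_l\omega_l^{n/2}\delta_{y_l}$. By \eqref{eq:Psi}, the tempered distribution $\hat{\mathsf m}$ vanishes near the origin. Hence $\int\chi\,d\mathsf m=0$, which is absurd.

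For the second claim we may assume $n\ge3$, $a_k\ne0$ and $\gamma_{k,2}/|a_k|^{n-2}\to0$. By dominance, along a subsequence $a_l/a_k\to\alpha_l$, where $\alpha_0=1$ and $\alpha_l$ grows at most polynomially in $|y_l|$. Now $\Psi^2*\mathsf m=0$ with $\mathsf m=\sum_l\alpha_l^{n-2}\omega_l\delta_{y_l}$. So $\hat{\mathsf m}$ vanishes on the open set $\{b*b>0\}$. For even $n$, the measure $\mathsf m$ is positive and we conclude as before.

For odd $n$, put $G_j=\sqrt\tau\,a_k^{-1}b_jf$, so that $a_l/a_k=(K\lambda_l)^{1/2}G_j(\xi_l)$. By (F1), $G_j=\sum_l\lambda_lG_j(\xi_l)\tilde b_j(\cdot,\xi_l)$. Hence $G_j$ converges locally uniformly to
\[
G=\sum_l\omega_l^{1/2}\alpha_l\,\check{\tilde b}(\cdot-y_l),\qquad\text{and}\qquad G(y_l)=\omega_l^{-1/2}\alpha_l .
\]
The function $\chi G$ is Schwartz. By the choice of $\tilde b$, its Fourier transform is supported in $\{b*b>0\}$. Therefore
\[
0=\int\chi G\,d\mathsf m=\sum_l\chi(y_l)\,\omega_l^{1/2}\alpha_l^{n-1}.
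\]
Since $n-1$ is even, the right side is positive, a contradiction.
\end{proof}

\begin{proposition}\label{prop:var}
One has $\sum_k\gamma_k^2\lesssim\|g_1\|^2$, $\|g_n\|^2\asymp K$, and
\[
K\lesssim\sum_kv_k^2\lesssim\sigma^2\asymp\|g_1\|^2+S_{2n-4}\lesssim S_{2n-2}.
\]
The operator $\cA$ on $L^2(\nu)$ with kernel $g_2$ satisfies $\|\cA\|_{\rm op}\gtrsim\max_k|a_k|^{n-2}$.
\end{proposition}

\begin{proof}
The kernel $\tilde b_j$ reproduces $g_p$ in each variable. By \eqref{eq:loc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:repro}
g_p(x,\dots,x)^2\lesssim\int D(x,y_1)^{-2d-2}g_p(y_1,\dots,y_p)^2\,d\nu^p .
\end{equation}
Since $e_k(x)D(x,y_1)^{-d-1}\le e_k(y_1)$, it follows that $\sum_k\gamma_{k,p}^2\lesssim\|g_p\|^2$. In particular $\|g_n\|^2\gtrsim K$, by Lemma \ref{lem:local}.

Given $l$, choose $k$ maximizing $|a_k|e_k(\xi_l)$. Then $|a_l|\le|a_k|e_k(\xi_l)$. The index $k$ is dominant, because for every $i$
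\[
|a_i|e_k(\xi_i)e_k(\xi_l)\le|a_i|e_i(\xi_l)\le|a_k|e_k(\xi_l).
\]
For $n\ge3$, summing over $l$ and using Lemma \ref{lem:local} gives
\[
\sum_l|a_l|^{2n-4}\lesssim\sum_{k\text{ dominant}}|a_k|^{2n-4}\lesssim\|g_2\|^2 .
\]
Thus $S_{2n-4}\lesssim\|g_2\|^2+\|g_n\|^2$ for every $n\ge2$. The upper bounds follow from $\|g_p\|^2\lesssim S_{2n-2p}$, which is \eqref{eq:bessel}.

Finally, $g_2(x,x)=\langle\cA z,z\rangle$ for $z=\tilde b_j(x,\cdot)/(Kf)$, and $\|z\|\lesssim1$. So $\|\cA\|_{\rm op}\gtrsim\gamma_{k,2}$ for every $k$. An index maximizing $|a_k|$ is dominant, and Lemma \ref{lem:local} completes the proof.
\end{proof}

\begin{lemma}\label{lem:L}
\begin{enumerate}
\item[(a)] One has $L_2\lesssim1$, $L_{m+1}\le\delta L_m$ and $L_3^2\lesssim L_4$. For $m=3,4$, also $L_m\gtrsim\min\{\delta,1\}^m$.
\item[(b)] If $\tau\le1$, then $\sigma^2\asymp K$ and $L_3\asymp\delta\asymp(K\tau^n)^{-1/2}$.
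\item[(c)] For $i\in\{1,2\}$ and $y,A\ge0$,
\begin{equation}\label{eq:rearr}
\sum_{w_k>A}v_k^iw_k^y\lesssim\sum_{w_k>A}w_k^{i(n-1)+y}.
\end{equation}
If $\tau\ge1$, then $\delta\lesssim1$ and, for every $A\ge1$,
\begin{equation}\label{eq:L3}
L_3\lesssim\frac{A^{n-2}}\sigma+\frac1{\sigma^3}\sum_{w_k>A}w_k^{3n-4},\qquad L_3\lesssim\frac{S_{3n-4}}{\sigma^3},\qquad L_4\lesssim\frac{S_{4n-6}}{\sigma^4}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The first three claims follow from Proposition \ref{prop:var}, the definitions and the Cauchy--Schwarz inequality. If $\tau\le1$, then $w_k\asymp v_k\asymp1$ and $u_k\asymp\tau^{-n/2}$. This gives (b), and $L_m\asymp\delta^{m-2}$ for $m=3,4$. If $\tau\ge1$, then $u_k\le2w_k^{n-2}\le2v_k$, so $\delta\lesssim1$ and $L_m\ge\delta^m/4$.

By \eqref{eq:e}, $v_k\lesssim\sum_le_k(\xi_l)w_l^{n-1}$, and Jensen's inequality gives $v_k^i\lesssim\sum_le_k(\xi_l)w_l^{i(n-1)}$. Multiply by $w_k^y$ and sum over $w_k>A$, treating separately the pairs with $w_l\le w_k$ and those with $w_l>w_k$. This yields \eqref{eq:rearr}. Then \eqref{eq:L3} follows, using $\sum v_k^2\lesssim\sigma^2$ for the indices with $w_k\le A$.
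\end{proof}

\subsection{Cumulants}

\begin{lemma}\label{lem:diagram}
In a diagram with $m\ge3$ rows, choose $\ell\le\min\{3,m-1\}$ rows of length one. Then
\[
|J(\pi)|\le C^m\tau^{|\pi|-P/2}\sum_k\gamma_k^\ell\,|a_k|^{nm-P-\ell(n-1)} .
\]
\end{lemma}

\begin{proof}
In each row $i$ that was not chosen, expand $g_{p_i}$ as a sum over an index $k_i$. At the cost of a factor $m$, fix a row whose index $k$ has the largest $|a_{k_i}|$. The product of the coefficients is at most $|a_k|^{nm-P-\ell(n-1)}$ in absolute value.

The chosen rows are leaves of the bipartite graph, so deleting them leaves a connected graph containing all the blocks. Let $\mathcal E$ be the product of $e_{k_i}(x_{\mathsf b})$ over its edges $(i,\mathsf b)$. By \eqref{eq:e}, the product of the functions $\phi_{k_i}$ is at most $C^m\mathcal E^4$ in absolute value.

Following a path from the fixed row to a block $\mathsf b$ shows that $\mathcal E\le e_k(x_{\mathsf b})$. Each chosen row therefore contributes $|g_1(x_{\mathsf b})|\le\gamma_k/\mathcal E$. We are left with $\mathcal E^{4-\ell}\le\mathcal E$. Keep only the edges of a spanning tree rooted at the fixed row, then sum and integrate from the leaves inwards. By \eqref{eq:e}, the result is at most $C^m$ for each $k$.
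\end{proof}

\begin{proposition}\label{prop:cum}
\begin{enumerate}
\item[(a)] For all $m\ge3$, $|\kappa_m(F)|\le(Cm)^{nm}L_m$.
\item[(b)] If $\tau\le1$ and $m\in\{3,4\}$, then
\[
\kappa_m(V)=\tau^{n-nm/2}\Big(n!^{m-1}\int g_n^m\,d\nu^n+O(K\tau)\Big).
\]
\item[(c)] If $\tau\ge1$ and $T=\sum_ka_k^{n-2}\langle g_1,\phi_k\rangle^2$, then
\[
\kappa_3(V)=3n^3(n-1)T+O\Big(\sum_kv_kw_k^{2n-4}+\tau^{-1/2}\sum_k\gamma_k^2w_k^{n-1}\Big).
\]
\item[(d)] If $\tau\ge1$, then $\kappa_3(V)=\kappa^\circ+O\big(K\tau^{-1/2}+\sum_k|a_k|w_k^{3n-5}\big)$, where $\kappa^\circ=0$ for odd $n$ and $\kappa^\circ\gtrsim K$ for even $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\tau\le1$. Lemma \ref{lem:diagram} with $\ell=0$, and $|a_k|\lesssim\sqrt\tau$, give
\[
|J(\pi)|\le C^mK\tau^{|\pi|+\sum_i(n-p_i)-nm/2}.
\]
Since $|\pi|\ge p_i$ for each $i$, the integer $|\pi|+\sum_i(n-p_i)$ is at least $n$. Equality holds only when $|\pi|=n$ and every $p_i=n$, and there are $n!^{m-1}$ such diagrams. This proves (b), and (a) for $\tau\le1$.

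Let $\tau\ge1$. Then $w_k\lesssim\sqrt\tau$, so \eqref{eq:count} gives
\begin{equation}\label{eq:power}
\tau^{|\pi|-P/2}w_k^{nm-P}\le C^mw_k^{nm-2(P-|\pi|)}\le C^mw_k^{2(n-1)+(n-2)(m-2)} .
\end{equation}
If at least two rows have length one, Lemma \ref{lem:diagram} with $\ell=2$ and \eqref{eq:power} give $|J(\pi)|\le C^m\sum\gamma_k^2w_k^{(n-2)(m-2)}$. If exactly $\ell\le1$ rows have length one, the others have $n-p_i\le n-2$, and
\begin{equation}\label{eq:few}
|J(\pi)|\le C^m\sum_k\gamma_k^\ell w_k^{(n-2)(m-\ell)} .
\end{equation}
Both bounds are at most $C^m\sum v_k^2u_k^{m-2}$. With \eqref{eq:diagram}, this proves (a).

Now take $m=3$. Diagrams with at most one row of length one are bounded by \eqref{eq:few}. The diagram with three such rows is $O(\tau^{-1/2}\sum\gamma_k^2w_k^{n-1})$, by Lemma \ref{lem:diagram} with $\ell=2$. If exactly two rows have length one, the third has length two and $J(\pi)=T$. There are six such diagrams, each of weight $n^2\binom n2$. This proves (c).

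For (d), use $\ell=0$. If some $p_i<n$, then $|J(\pi)|\lesssim\sum|a_k|w_k^{3n-5}$ by \eqref{eq:power}. If every $p_i=n$ and some block has three slots, then $|J(\pi)|\lesssim K\tau^{-1/2}$. The remaining diagrams partition $3n$ slots into pairs, so they exist only for even $n$. Each has the value $\tr H^3$, where $H_{kl}=\langle\phi_k,\phi_l\rangle^{n/2}$. This is a Gram matrix, and $H_{kk}\gtrsim1$ by \eqref{eq:scaling}. Hence $\tr H^3\ge\sum_kH_{kk}^3\gtrsim K$.
\end{proof}

\subsection{Characteristic functions}
In this subsection $\delta$ is below a small constant and $\alpha=1/(4n)$. The next lemma is a variant of a standard estimate from \cite{SS}.

\begin{lemma}\label{lem:cf}
Let $X$ be centred with unit variance, and suppose that $|\kappa_m(X)|\le(Cm)^{nm}L_m$ for all $m\ge3$. Then, for $|t|\le\delta^{-\alpha}$, the function
\[
\E e^{\ii tX}-e^{-t^2/2}\big(1+\kappa_3(X)(\ii t)^3/6\big)
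\]
and its first two derivatives are $O(L_4e^{-t^2/4})$.
\end{lemma}

\begin{proof}
Let $N$ be the least even integer with $N\ge9\delta^{-2\alpha}$, and put $Q(z)=\sum_{m=3}^N\kappa_m(X)z^m/m!$. For small $\delta$ we have $(CN)^nN^{1/2}\delta\le1$. Since $L_m\le L_4\delta^{m-4}$, for $4\le m\le N$ and $|z|\le\sqrt N$ the $m$th term is at most $L_4|z|^4(Cm)^{4n}/m!$. So on this disc
\[
|Q(z)-\kappa_3(X)z^3/6|\lesssim L_4|z|^4,\qquad|Q(z)|\le C(\delta N^{3/2}+\delta^2N^2)\le1 .
\]
As $\kappa_3(X)^2\lesssim L_4$, we get $|e^{Q(z)}-1-\kappa_3(X)z^3/6|\lesssim L_4(1+|z|)^8$. By Cauchy's estimates on unit discs, the same bound holds for the first two derivatives at $z=\ii t$. The lemma therefore holds with $e^{-t^2/2+Q(\ii t)}$ in place of $\E e^{\ii tX}$.

Write $e^{z^2/2+Q(z)}=\sum_mc_mz^m$. Then $c_m=\E X^m/m!$ for $m\le N$, and Cauchy's estimates give $|c_m|\le e^{N/2+1}N^{-m/2}$ for all $m$. Apply Taylor's formula of order $N$ to $\E e^{\ii tX}$, using $\E|X|^N=N!\,c_N$. For $|t|\le\sqrt N/3$, the difference $\E e^{\ii tX}-e^{-t^2/2+Q(\ii t)}$ and its first two derivatives are
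\[
O(N^2e^{N/2}3^{-N})=O(e^{-N/2})=O(\delta^4e^{-t^2/4}).
\]
It remains to recall that $\delta^4\lesssim L_4$.
\end{proof}

\begin{proposition}\label{prop:smooth}
On an extension of the probability space there is a random variable $\chi\in[0,1]$ such that, for every $N\ge1$,
\[
\E[(1+F^2)(1-\chi)]\le C_N\delta^N,\qquad|\E[\chi e^{\ii tF}]|+|\E[\chi F^2e^{\ii tF}]|\le C_N|t|^{-N}.
\]
\end{proposition}

\begin{proof}
Declare each point $x$ of $N_t$ \emph{free} with probability $f_-/f(x)$, independently. Given the other points and the number $N'$ of free points, the latter are independent and uniform on $\M$. Regard $F$ as a function on $\M^{N'}$. Let $\nabla$ and $\cL$ be the gradient and the Laplacian of $\M^{N'}$, multiplied by $B^{-j}$ and $B^{-2j}$ respectively. Put $\Gamma=|\nabla F|^2$.

\emph{Step 1: $\Gamma$ is rarely small.} Mark each free point $x$ with the sum $\zeta_x$ of two independent uniform unit tangent vectors. Mark the other points with $0$. Let $Y=\zeta\cdot\nabla F$, which is a $U$-statistic of the marked process. Since the marks are centred,
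\[
\sigma Y=\sum_{p=1}^n\binom np\tau^{-p/2}I_p(\partial g_p),\qquad\partial=B^{-j}\sum_{i=1}^p\zeta_{x_i}\cdot\operatorname{grad}_{x_i}.
\]
In each variable, $g_p$ has frequencies in $[B^{j-1},B^{j+1}]$. So the norm of $\partial g_p$ is comparable to $\|g_p\|$, and $\Var Y\asymp1$.

Moreover $|\partial\phi_k^{\otimes p}|\lesssim(e_k^4)^{\otimes p}$. Applying \eqref{eq:loc} to $g_1=\tilde b_jg_1$ gives $|\partial g_1|\lesssim\gamma_k/e_k$ for every $k$. These are the only bounds on the kernels used in Lemma \ref{lem:diagram} and Proposition \ref{prop:cum}(a). Hence Lemma \ref{lem:cf} applies to $Y/\sqrt{\Var Y}$.

Given the points and their labels, the characteristic function of $Y$ is a square of a real number, hence nonnegative. It is also at least $1-t^2\Gamma/d$. Put $\eta=\delta^\alpha$, and take $t^2=1/(2y)$. For $\eta\le y\le1$ we obtain
\begin{equation}\label{eq:smallball}
\Prob(\Gamma\le y)\le2\,\E e^{\ii tY}\lesssim e^{-c/y}.
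\end{equation}

\emph{Step 2: a Bernstein inequality.} Say that a function on $\M^{N'}$ has \emph{bandwidth} $\Lambda$ if it is a combination of eigenfunctions of $-\cL$ with eigenvalues at most $\Lambda$. The function $F$ has bandwidth $nB^2$. Applying \eqref{eq:product} in each coordinate shows that a product of functions of bandwidths $\Lambda$ and $\Lambda'$ has bandwidth $c_0^2(\Lambda+\Lambda')$. We claim that, for $Q$ of bandwidth $\Lambda$ and $p=2,4,8,\dots$,
\begin{equation}\label{eq:bernstein}
\|\cL Q\|_p\le C_{p,\Lambda}\|Q\|_p ,
\end{equation}
where the norms are those of $L^p(\M^{N'})$ and the constant does not depend on $N'$.

The case $p=2$ is clear. Let $p\ge4$ and $H=\cL Q$. Integrate by parts, and use $\|\nabla H^{p/2}\|_2\le C\|H^{p/2}\|_2$, which holds because $H^{p/2}$ has bounded bandwidth. This gives
\[
\|H\|_p^p=-\frac{2(p-1)}p\int H^{p/2-1}\,\nabla H^{p/2}\cdot\nabla Q\le C\|H\|_p^{p-1}\|\nabla Q\|_p .
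\]
Next, $|\nabla Q|^2=\frac12\cL(Q^2)-QH$. The case $p/2$, applied to $Q^2$, yields $\|\nabla Q\|_p^2\le C\|Q\|_p^2+\|Q\|_p\|H\|_p$. These two inequalities imply \eqref{eq:bernstein}.

All moments of $F$ are bounded, by Proposition \ref{prop:cum}(a). By \eqref{eq:bernstein}, the same is true of every fixed element of the smallest unital algebra that contains $F$ and is stable under $\cL$. This algebra is also stable under $(Q,Q')\mapsto\nabla Q\cdot\nabla Q'$, and so contains $\Gamma$.

\emph{Step 3: integration by parts.} Let $\chi=\chi_0(\Gamma/\eta)$, where $\chi_0$ is smooth with values in $[0,1]$, vanishes on $[0,1]$ and equals one on $[2,\infty)$. The first claim follows from \eqref{eq:smallball} and the Cauchy--Schwarz inequality.

Let $Q$ belong to the algebra. Let $\theta$ be smooth and vanish on $[0,\eta]$, and put $\theta_1(y)=\theta(y)/y$. The divergence theorem on $\M^{N'}$ gives
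\[
\ii t\,\E\big[e^{\ii tF}Q\theta(\Gamma)\big]=-\E\Big[e^{\ii tF}\big((Q\cL F+\nabla Q\cdot\nabla F)\,\theta_1(\Gamma)+Q\,(\nabla\Gamma\cdot\nabla F)\,\theta_1'(\Gamma)\big)\Big].
\]
Start from $Q\in\{1,F^2\}$ and $\theta(y)=\chi_0(y/\eta)$, and iterate $N$ times. Since $|\theta^{(i)}(y)|\le C_iy^{-i}\mathbf 1_{\{y\ge\eta\}}$, every resulting term is bounded by $C_N\E[|Q'|\Gamma^{-i}\mathbf 1_{\{\Gamma\ge\eta\}}]$, with $Q'$ a fixed element of the algebra and $i\le2N$. These expectations are bounded, by Step 2 and \eqref{eq:smallball}.
\end{proof}

\subsection{Extremal perturbations}
Recall the functional $T_0$ from \eqref{eq:T0}.

\begin{lemma}\label{lem:test}
For every nonempty set $I$ of indices there is a function $z$ adapted to $I$ with $|T_0(z)|\gtrsim|I|$.
\end{lemma}

\begin{proof}
First let $I=\{i\}$. We work in the finite-dimensional subspace of $L^2(K\,dx)$ with frequencies in $[B^{j-2},B^{j+2}]$, whose norm we denote by $\|\cdot\|_0$. The polynomial $\Pi(z)=\sum_kz_k^n$ satisfies
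\[
\nabla\Pi=n\sum_kz_k^{n-1}\phi_k,\qquad\operatorname{Hess}\Pi\,(\nabla\Pi,\nabla\Pi)=n^3(n-1)T_0 .
\]
Since $\gamma_{i,n}\gtrsim1$ and $|g_n|\lesssim1$, there is a point $x$ with $e_i(x)\gtrsim1$ and $|g_n(x,\dots,x)|\gtrsim1$. Put $z(0)=\pm K^{-1}\tilde b_j(x,\cdot)$, whose coefficients are $\pm\phi_k(x)$. For a suitable sign, $\Pi(z(0))\gtrsim1$. Also $|z(0)|\lesssim e_i$.

Follow the flow $\dot z=\nabla\Pi/\|\nabla\Pi\|_0$, and put $p(t)=\Pi(z(t))$. By Euler's identity,
\[
p'(t)=\|\nabla\Pi\|_0\ge\frac{np(t)}{\|z(t)\|_0}\ge\frac{np(t)}{C+t}.
\]
So the flow is defined for all $t\ge0$, with $p(t)\gtrsim(1+t)^n$ and $p'(t)\gtrsim(1+t)^{n-1}$. Since $p'(0)\lesssim1$ and $n\ge2$, there is a constant $t_0$ with $p'(t_0)\ge p'(0)+1$. Hence $p''(t)\ge1/t_0$ for some $t\le t_0$. As $p''=n^3(n-1)T_0(z)/(p')^2$, we get $T_0(z(t))\gtrsim1$.

On $[0,t_0]$ we have $|z_k|\lesssim\|z\|_0\lesssim1$, so $|\dot z|\lesssim\sum_k|z_k||\phi_k|$. By \eqref{eq:e}, this implies $\|\dot z/e_i\|_\infty\lesssim\|z/e_i\|_\infty$. Gronwall's lemma shows that $z^{(i)}:=z(t)$ is adapted to $\{i\}$.

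For general $I$, extend the homogeneous polynomial $T_0$, of degree $3n-4$, to complex functions. Let $\epsilon_i$ be independent uniform roots of unity of order $3n-4$. Every mixed monomial in the $\epsilon_i$ of that degree has mean zero. Therefore
\[
\E\,T_0\Big(\sum_{i\in I}\epsilon_iz^{(i)}\Big)=\sum_{i\in I}T_0(z^{(i)})\gtrsim|I| .
\]
Some realization $z'+\ii z''$ of the sum, with $z'$ and $z''$ real, thus has $|T_0(z'+\ii z'')|\gtrsim|I|$. The polynomial $y\mapsto T_0(z'+yz'')$ has bounded degree, so its value at $\ii$ is bounded by a constant times its maximum modulus on $[-1,1]$. Take $z=z'+yz''$ at a maximizing $y$.
\end{proof}

\end{document}
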